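# Minimax Alternating Regret for Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating regret evaluates every loss twice, at the decision made just before it is revealed and at the decision made just after. Its minimax rate is $\Theta(\log d)$ for linear losses on the simplex and $\Theta(d\log(1+T/d))$ for general bounded convex losses. We determine the rate for Cover's portfolio problem, and it is neither of these. With $d$ assets, $T$ rounds and arbitrary nonnegative returns, it is $\Theta(T\log(1+\sqrt d/T))$. In particular it equals $\Theta(\sqrt d)$ for all $T\ge\sqrt d$, whereas existing methods give $O(d\log T)$. For long horizons, the rate remains $\Theta(\sqrt d)$ even if all returns lie in $[1/2,3/2]$.

The algorithm splits the latest return vector into a part controlled by the curvature of past losses and a residual, and corrects its portfolio for the residual only. A trace argument bounds the total cost of these corrections independently of the horizon.

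## 1 Introduction

When two players take turns, each move is paired with two consecutive moves of the opponent. Alternating regret [WTP22, CCK+23, HLLZ25] is the corresponding measure for a single learner: the loss $f_t$ is charged at both $x_t$ and $x_{t+1}$, and twice at the comparator. Bounds on it give convergence rates for alternating play.

Zhang [Zha26] and Tao and Zheng [TZ26] recently found the minimax rate at two extremes. Linear losses on the simplex admit regret $\Theta(\log d)$, however long the game lasts. Bounded convex losses in dimension $d$ can force $\Theta(d\log(1+T/d))$. Nonlinearity can therefore cost both a factor $\log T$ and an exponential increase in the dependence on $d$.

These results do not say what happens for the classical nonlinear loss on the simplex, the portfolio loss $-\log\langle x,r_t\rangle$. This loss is unbounded, so their upper bounds do not cover it in general. Its standard minimax regret is asymptotically $\frac{d-1}{2}\log T$ [OC98]. Cover's algorithm [Cov91] satisfies $\langle x_{t+1},r_t\rangle\ge\langle x_t,r_t\rangle$, so its alternating regret is at most twice its standard regret. The resulting $O(d\log T)$ is the best earlier bound we know. This leads us to ask:

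> *Can a portfolio have alternating regret that does not grow with time, and how must it depend on the number of assets?*

**Contributions.** We answer both parts up to universal constants.

**Theorem 1.1 (Informal).** *For all $d\ge2$ and $T\ge1$, the minimax alternating regret of online portfolio selection is $\Theta(T\log(1+\sqrt d/T))$.*

- Section 3 treats arbitrary markets. The lower bound is a short horse-race argument. The main result is a deterministic algorithm with alternating regret $O(\sqrt d)$ at every horizon. It needs no bound on the returns or gradients, stores $O(d^2)$ numbers, and solves concave programs in $2d$ variables.
- Section 4 shows that $\Omega(\sqrt d)$ persists for returns in $[1/2,3/2]$. So curvature alone separates portfolios from experts. We also observe that exp-concavity does not suffice for a horizon-free bound.

### 1.1 Related Works

**Alternating regret.** The first adversarial $o(\sqrt T)$ bounds were stated in [CCK+23] for linear losses and in [HLLZ25] for convex losses. Nan and Kroer [NK26] study uncorrected alternating mirror descent in zero-sum self-play. The closest works are [Zha26] and [TZ26], and we use their central idea. They subtract from the potential a quadratic function of the last loss, which is unchanged when that loss is negated. In [TZ26] this quadratic sits inside the potential and is centered at an optimized scalar. Our center is a vector, constrained to a box and priced by past curvature.

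**Portfolio selection.** Efficient algorithms with standard regret $O(d\log T)$ are known [JOG22, Por26]. We use the quadratic surrogate of Online Newton Step [HAK07] and regularizers of Tsallis type [AB09]. Paying for restarts with negative regret comes from [LWZ18], and generating negative regret through linear biases comes from [ZAK22]. Our trace argument uses products of relaxed projections, as in Kaczmarz's method [Kac37].

## 2 Preliminaries

**Notation.** We write $\Delta_d$ for the probability simplex, $e_i$ for its vertices, and $\mathbf 1$ for the all-ones vector. We put $\|h\|_H^2=h^\top Hh$. Inequalities between vectors are coordinatewise.

**Problem setting.** In round $t$ the learner chooses $x_t\in\Delta_d$ and then observes $r_t\in\mathbb R_+^d\setminus\{0\}$. After round $T$ it chooses $x_{T+1}$. Its alternating regret is $\mathrm{Reg}_T=\max_{u\in\Delta_d}\mathrm{Reg}_T(u)$, where
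$$
\mathrm{Reg}_T(u)=\sum_{t=1}^T\Big(2\log\langle u,r_t\rangle-\log\langle x_t,r_t\rangle-\log\langle x_{t+1},r_t\rangle\Big).
$$
Our upper bounds hold for every sequence of returns. Our lower bounds use oblivious sequences and allow randomized learners.

## 3 Alternating Regret in Arbitrary Markets

### 3.1 Lower Bound

**Theorem 3.1.** *For every $d\ge2$, $T\ge1$ and every learner, some oblivious sequence gives $\mathbb E[\mathrm{Reg}_T]\ge\frac13T\log(1+\sqrt d/T)$.*

The adversary runs $k$ races with random winners. The learner pays $\log d$ per race, and a comparator that knows the winners pays $\log k$ twice. These balance at $k=\sqrt d$.

*Proof.* Fix $k\le T$. Let $r_1,\dots,r_k$ be independent uniform vertices, and let $r_t=\mathbf 1$ afterwards. For $t\le k$, Jensen's inequality gives $\mathbb E\log\langle x_t,r_t\rangle\le-\log d$, and $\log\langle x_{t+1},r_t\rangle\le0$. The comparator $u=\frac1k\sum_{t\le k}r_t$ has $\langle u,r_t\rangle\ge1/k$. So the expected regret is at least $k\log(d/k^2)$, and some fixed sequence attains this.

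If $T\le\sqrt d/2$, take $k=T$ and use $s^2\ge1+s$ for $s\ge2$. Otherwise $k=\max\{1,\lfloor\sqrt d/2\rfloor\}$ gives at least $\sqrt d/3\ge\frac13T\log(1+\sqrt d/T)$. ∎

### 3.2 Upper Bound

We fix the following constants, which we have not tried to optimize:
$$
L=36,\qquad \gamma=\frac1L,\qquad S=900,\qquad \eta=\frac1{40L\sqrt S},\qquad \lambda=10^9 .
$$

**Handling large gradients.** After round $t$ the algorithm holds a *leader* $m_t\in\Delta_d$ with positive coordinates, and a *proposal* $w_t\in\Delta_d$ with $w_t\ge m_t/2$. It plays $x_1=w_0$ and
$$
x_{t+1}=\begin{cases}w_t,&\text{if }\langle w_t,r_t\rangle\ge\frac14\|r_t\|_\infty,\\[2pt] \frac12(w_t+e_{i_t}),&\text{otherwise, where } i_t\in\arg\max_i r_{t,i}.\end{cases}\tag{1}
$$
Define $g_t=r_t/\langle m_{t-1},r_t\rangle$, $G_t=\|g_t\|_\infty\ge1$ and $v_t=6g_t/\sqrt{G_t}$, and let
$$
\ell_t(u)=2\log\langle u,g_t\rangle-\log\langle w_{t-1},g_t\rangle-\log\max\{\langle w_t,g_t\rangle,G_t/4\}.
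$$
There are two kinds of rounds.

- If $G_t\le L$, the round is *calm*. We set $y_t=g_t-\mathbf 1$ and $\phi_t\equiv0$.
- Otherwise it is a *spike*. We set $y_t=0$ and $\phi_t(x)=\langle v_t,x\rangle-2$.

In both cases $\|y_t\|_\infty\le L$ and $\langle y_t,m_{t-1}\rangle=0$.

**Lemma 3.2.** *We have $\mathrm{Reg}_T(u)\le\sum_t\ell_t(u)$. In every round, $\ell_t(u)\le2\log(\langle v_t,u\rangle/2)$ and*
$$
\ell_t(u)\le\langle y_t,2u-w_{t-1}-w_t\rangle-\tfrac\gamma2\langle y_t,u\rangle^2+\phi_t(u)+2\langle y_t,w_{t-1}\rangle^2+2\langle y_t,w_t\rangle^2.\tag{2}
$$

**Intuition for the potential.** The first term of (2) is a linear alternating regret. The algorithms of [Zha26, TZ26] control it by shifting weight in the direction of the last observation. With a fixed step size, this shift makes the last two terms of (2) grow linearly in $T$.

We therefore write $y_t=b+\rho$. The part $b$ is paid for by the negative quadratic terms of earlier rounds, and only the residual $\rho$ causes a shift. An unconstrained split could make some $\rho_i$ huge and push the portfolio out of the simplex, so we confine $b$ to a box. Finally, a common learning rate for all assets would lose a logarithmic factor in $d$. We raise an asset's rate whenever its weight crosses a cap.

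**The potential.** The algorithm runs in epochs. Within an epoch we number the rounds from $1$, put $y_0=0$ and $z_t=y_{t-1}+y_t$, and define
$$
H_t=I+\gamma\sum_{s\le t}y_sy_s^\top,\qquad
N_t(b)=\max_{h\perp\mathbf 1}\Big\{\langle b,h\rangle-\tfrac12\|h\|_{H_t}^2\Big\},
$$
$$
W_t(x)=\sum_{s\le t}\big(\langle z_s,x\rangle+\phi_s(x)\big)-\tfrac12\|x\|_{H_t}^2,\qquad
\Psi(x)=\lambda\sum_i\big(x_i^{1/2}+d^{1/6}x_i^{2/3}\big).
$$
Each $N_t$ is a nonnegative quadratic form, and $0\le\Psi\le2\lambda\sqrt d$ on $\Delta_d$.

Asset $i$ has a *level* $k_i\in\{1,2,4,\dots\}$. The levels determine caps, rates, weights, a box and a bias:
$$
c_i=\frac{k_i^3}{d},\qquad \eta_i=\frac{\eta k_i}{\sqrt d},\qquad A_i(s)=\eta_i\frac{c_is}{c_i+s},\qquad \mathcal B=\Big\{b:|b_i|\le\frac1{10\eta_i}\ \text{for all }i\Big\},
$$
$$
B(x)=\frac{\lambda}{216\sqrt d}\sum_i(k_i^2-1)-\frac{\lambda\sqrt d}{18}\sum_i\Big(1-\frac1{k_i}\Big)x_i .
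$$
The levels are *admissible* if $\sum_ik_i^2\le Sd$. In that case $1/(10\eta_i)=4L\sqrt{Sd}/k_i\ge4L$, so $\mathbf 1$ and all $y_t$ lie in $\frac14\mathcal B$.

The potential is the maximum over $\Delta_d\times\mathcal B$ of
$$
J_t(x,b)=W_t(x)+16\langle y_t,x\rangle^2+\Psi(x)+B(x)-\sum_iA_i(x_i)(y_{t,i}-b_i)^2-N_t(b).
$$

> **Algorithm 1 (Residual-corrected portfolio).** An epoch starts with an empty history, all levels equal to $1$, and uniform leader and proposal. In round $t$:
>
> 1. Play according to (1), observe the returns, and form $y_t$ and $\phi_t$.
> 2. Find a maximizer $(m,b)$ of $J_t$ over $\Delta_d\times\mathcal B$.
> 3. If $m_i>c_i$ for some $i$, double one such $k_i$. Return to Step 2 if the levels are still admissible. If they are not, end the round and start a new epoch.
> 4. Otherwise set $m_t=m$, $\ \delta_i=2A_i(m_i)(y_{t,i}-b_i)$, and $w_t=m+\delta-\langle\mathbf 1,\delta\rangle m$.

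The leader is positive because $\Psi$ has infinite slope at the boundary. Since $|y_{t,i}-b_i|\le1/(8\eta_i)$ and $A_i(m_i)\le\eta_im_i$, we have $|\delta_i|\le m_i/4$. Hence $w_t\in\Delta_d$ and $w_t\ge m_t/2$. Step 2 is a concave program by Lemma A.2, and an epoch has $O(d)$ doublings. We analyze exact maximizers.

**Regret guarantee.** For short horizons we also use a simpler rule: play (1) with $w_t=m_t=\arg\max_{x\in\Delta_d}\{\Psi(x)+\sum_{s\le t}\langle v_s,x\rangle\}$.

**Theorem 3.3.** *For every $T$ and every sequence of returns, Algorithm 1 has $\mathrm{Reg}_T\le4\lambda\sqrt d$. The simpler rule has $\mathrm{Reg}_T\le2T\log(4+\lambda\sqrt d/T)$.*

Use the first bound when $T\ge\sqrt d$ and the second otherwise. Together with Theorem 3.1, this proves Theorem 1.1. The reduction of [HLLZ25] also gives a consequence for games, for which the general bound of [Zha26] is of order $d\log T/T$.

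**Corollary 3.4.** *Let two players choose $x,x'\in\Delta_d$, with losses $-\log(x^\top Px')$ and $-\log(x^\top P'x')$, where $P,P'$ have entries in $[\alpha,1]$. Suppose they move in the order $x_1,x_1',x_2,\dots$ and both use Algorithm 1. Then the uniform distribution on $\{(x_t,x_t'),(x_{t+1},x_t')\}_{t\le T}$ is an $O((\sqrt d+\log(1/\alpha))/T)$-approximate coarse correlated equilibrium.*

*Proof.* Summed over these $2T$ profiles, the first player's gain from a deviation $u$ is its $\mathrm{Reg}_T(u)$. The second player's gain is its $\mathrm{Reg}_{T+1}(u)$ with the first and last evaluations removed. Each removed term is at most $\log(1/\alpha)$ in absolute value. ∎

### 3.3 Proof of Theorem 3.3

Fix an epoch with $n$ rounds, cut off at time $T$ if necessary. Let $U_t$ be the maximum of $J_t$ under the levels reached at the end of round $t$, before any reset. A star marks quantities computed from the last admissible levels of the epoch. Define $\sigma_0=0$ and
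$$
\sigma_t=\min\Big\{L,\ \min_{b\in\frac12\mathcal B^*}\Big(\sum_i\eta_i^*c_i^*(y_{t,i}-b_i)^2+N_{t-1}(b)\Big)\Big\}.
$$
This measures how poorly $y_t$ is explained by earlier returns. We need three more lemmas. They are proved, along with Lemma 3.2, in Appendix A.

**Lemma 3.5.** *A doubling in Step 3 does not increase the maximum of $J_t$.*

**Lemma 3.6.** *Let $\Gamma_t=\langle z_t,w_{t-1}\rangle-2\langle y_{t-1},w_{t-1}\rangle^2-2\langle y_t,w_{t-1}\rangle^2$. Then*
$$
U_t\le U_{t-1}+\Gamma_t+63(\sigma_{t-1}+\sigma_t)^2 .
$$

**Lemma 3.7.** *Whatever the length of the epoch, $\sum_{t=1}^n\sigma_t^2\le2\eta L^3S^2\sqrt d\le2\cdot10^6\sqrt d$.*

*Proof of Theorem 3.3.* Summing (2) over the epoch and regrouping gives
$$
\sum_{t=1}^n\ell_t(u)\le W_n(u)-\sum_{t=1}^n\Gamma_t+\tfrac12\|u\|_2^2+\langle y_n,u-w_n\rangle+2\langle y_n,w_n\rangle^2 ,
$$
where $w_n$ is uniform if the epoch ended in a restart.

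Even after a final doubling we have $\eta_i\le1/(20L)$. Hence $U_n\ge J_n(u,0)\ge W_n(u)+B(u)-L$. Also $U_0\le2\lambda\sqrt d$. Lemmas 3.6 and 3.7 now give
$$
\sum_{t=1}^n\ell_t(u)\le2\lambda\sqrt d+252\sum_t\sigma_t^2+3L^2-B(u)\le3\lambda\sqrt d-B(u).
$$
We always have $B(u)\ge-\lambda\sqrt d/18$. If the epoch ended in a restart, then $\sum_ik_i^2>900d$, so $B(u)\ge(\frac{899}{216}-\frac1{18})\lambda\sqrt d>4\lambda\sqrt d$. Such epochs contribute negatively, and the remaining epoch contributes at most $4\lambda\sqrt d$.

For the simpler rule, we have $\langle v_t,m_{t-1}\rangle\le6$. By parts (i) and (iii) of Lemma A.1, the maximum of $\Psi(x)+\sum_{s\le t}\langle v_s,x\rangle$ therefore grows by at most $7$ per round. So $\sum_t\langle v_t,u\rangle\le2\lambda\sqrt d+7T$. The claim follows from $\ell_t(u)\le2\log(\langle v_t,u\rangle/2)$ and Jensen's inequality. ∎

## 4 Alternating Regret in Bounded Markets

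The sequences in Theorem 3.1 wipe out all assets but one. The next result uses only bounded, smooth losses, within the model of [Zha26].

**Theorem 4.1.** *There are universal $c,C>0$ with the following property. For every $d\ge2$, $T\ge Cd^2$ and every learner, some oblivious sequence in $[1/2,3/2]^d$ gives $\mathbb E[\mathrm{Reg}_T]\ge c\sqrt d$.*

The adversary goes through $\Theta(d)$ orthogonal directions and moves the market once along each, with a random sign. It then either stops or reverses the move at twice the size, so the learner cannot profit in expectation. A reversal is followed by a slowly damped oscillation, which is worth little to the learner. The comparator gains order $1/\sqrt d$ from each move that was not reversed. Appendix B gives the proof.

**Remark 4.2.** Bounded exp-concave losses can still force growth in $T$. The proof of [Zha26, Lemma B.1] constructs convex losses $f_t$ with values in $[0,1]$ on the disk, arranged in $K=\Omega(\log T)$ epochs. The comparator's expected doubled loss is at most $K$, and the learner's expected loss exceeds it by at least $K/80$. The losses $-\log(1-f_t/200)$ are $1$-exp-concave and lie between $f_t/200$ and $f_t/199$. They therefore force expected alternating regret at least $\frac K{200}(\frac1{80}-\frac1{199})=\Omega(\log T)$.

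## 5 Conclusion

For long horizons, alternation reduces the minimax regret of portfolio selection from order $d\log T$ to order $\sqrt d$, in bounded and unbounded markets alike. Our upper-bound constant is very large, and the sharp constant is open. We also do not know whether one algorithm can be optimal for standard and alternating regret at the same time.

## Appendix A. Omitted Details in Section 3

*Proof of Lemma 3.2.* Let $\theta_t=1$ in the first case of (1) and $\theta_t=1/2$ in the second, with $\theta_0=1$. Then
$$
x_{t+1}\ge\theta_tw_t,\qquad \theta_t\langle x_{t+1},g_t\rangle\ge\max\{\langle w_t,g_t\rangle,G_t/4\}.
$$
So round $t$ contributes at most $\ell_t(u)+\log(\theta_t/\theta_{t-1})$ to the regret. The extra terms sum to $\log\theta_T\le0$.

Since $\langle w_{t-1},g_t\rangle\ge1/2$,
$$
\ell_t(u)\le\log\frac{8\langle u,g_t\rangle^2}{G_t}\le2\log\frac{\langle v_t,u\rangle}2\le\langle v_t,u\rangle-2 .
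$$
This proves (2) for spikes. For calm rounds, write $\langle x,g_t\rangle=1+\langle y_t,x\rangle$ and use, for $a\ge-1$,
$$
\log(1+a)\le a-\frac{a^2}{2\max\{1,1+a\}},\qquad \log\max\{1+a,\tfrac14\}\ge a-2a^2.\tag{3}
$$
∎

For a positive $m\in\Delta_d$ and any $x\in\Delta_d$, put $h=x-m$ and
$$
\omega_i=m_i^{-1/2}+d^{1/6}m_i^{-1/3}\ge2,\qquad \chi=\sum_i\frac{\omega_ih_i^2}{\max\{x_i,m_i\}} .
$$
Let $D=\Psi(m)+\langle\nabla\Psi(m),h\rangle-\Psi(x)$ be the Bregman divergence of $-\Psi$.

**Lemma A.1.**

*(i) $D\ge\frac\lambda9\chi$ and $\|h\|_1^2\le\chi$.*

*(ii) If $|\xi|\le\Lambda/2$, then $\xi h_i\le\Lambda h_i^2/\max\{x_i,m_i\}+m_i\xi^2/(2\Lambda)$.*

*(iii) If $m=m_{t-1}$, then $\langle v_t,h\rangle\le18\chi+1$.*

*Proof.* (i) Let $\beta\in\{\frac12,\frac23\}$. The functions $1+\beta(s-1)-s^\beta$ and $\frac19(s-1)^2/\max\{1,s\}$ vanish at $s=1$, as do their derivatives. Their second derivatives satisfy $\beta(1-\beta)s^{\beta-2}\ge\frac29\min\{1,s^{-3}\}$. So the first function dominates the second. Taking $s=x_i/m_i$ gives the bound on $D$. The other bound follows from Cauchy–Schwarz and $\sum_i\max\{x_i,m_i\}\le2$.

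(ii) If $x_i\le2m_i$, use $\xi h_i\le\Lambda h_i^2/(2m_i)+m_i\xi^2/(2\Lambda)$. Otherwise $\Lambda h_i^2/x_i\ge\Lambda h_i/2\ge\xi h_i$.

(iii) We have $v_{t,i}^2\le36g_{t,i}\le36/m_i$. Apply (ii) with $\Lambda=18\omega_i$, and use $\sum_im_ig_{t,i}=1$. ∎

Write $J_t(x,b)=F_t(x,y_t-b)-N_t(b)$, where
$$
F_t(x,\rho)=W_t(x)+16\langle y_t,x\rangle^2+\Psi(x)+B(x)-\sum_iA_i(x_i)\rho_i^2 .
$$
Let $\mathcal R=\{\rho:|\rho_i|\le1/(8\eta_i)\text{ for all }i\}$. We will use the identity
$$
c_i^{1/3}/\eta_i=d^{1/6}/\eta .\tag{4}
$$

**Lemma A.2.** *For admissible levels, $F_t$ is concave on $\Delta_d\times\mathcal R$. Let $(m,b)$ maximize $J_t$, and put $\rho=y_t-b$, $\delta_i=2A_i(m_i)\rho_i$ and $p=\nabla N_t(b)$. Then for all $b'\in\mathcal B$ and $(x,\rho')\in\Delta_d\times\mathcal R$,*
$$
\langle\delta-p,b'-b\rangle\le0,\tag{5}
$$
$$
F_t(x,\rho')\le F_t(m,\rho)-\langle\delta,\rho'-\rho\rangle-\tfrac12\|h\|_{H_t}^2-\tfrac\lambda{18}\chi-\tfrac13\sum_iA_i(m_i)(\rho'_i-\rho_i)^2 .\tag{6}
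$$

*Proof.* Differentiate twice at a point $(x,\rho)$ with $x>0$, in a direction $(h,\dot\rho)$. The term $A_i(x_i)\rho_i^2$ gives
$$
A_i''\rho_i^2h_i^2+4A_i'\rho_ih_i\dot\rho_i+2A_i\dot\rho_i^2\ \ge\ A_i\dot\rho_i^2-\big(|A_i''|+4A_i'^2/A_i\big)\rho_i^2h_i^2 .
$$
Direct calculation shows that
$$
|A_i''|+\frac{4A_i'^2}{A_i}=\frac{\eta_ic_i^2(2x_i+4c_i)}{x_i(c_i+x_i)^3}\le4\eta_ic_i^{1/3}x_i^{-4/3}.
$$
By (4) and $\rho\in\mathcal R$, the subtracted term is at most
$$
\frac{d^{1/6}}{16\eta}x_i^{-4/3}h_i^2\le\frac\lambda9d^{1/6}x_i^{-4/3}h_i^2 .
$$
The term $16\langle y_t,x\rangle^2$ gives
$$
32\langle y_t,h\rangle^2\le32L^2\sum_i\frac{h_i^2}{x_i}\le\frac\lambda8\sum_ix_i^{-3/2}h_i^2 .
$$
Together these use at most half the curvature of $\Psi$. Hence
$$
-\ddot F_t\ge\|h\|_{H_t}^2-\tfrac12\ddot\Psi+\sum_iA_i(x_i)\dot\rho_i^2,
$$
which proves concavity.

Inequality (5) is first-order optimality in $b$. Optimality in $x$ says that $\nabla_xF_t(m,\rho)$ is parallel to $\mathbf 1$. Now apply Taylor's formula with integral remainder on the segment from $(m,\rho)$ to $(x,\rho')$. Since $A_i$ is concave and nonnegative, $A_i(m_i+\theta h_i)\ge(1-\theta)A_i(m_i)$. With $\int_0^1(1-\theta)^2d\theta=\frac13$ and Lemma A.1(i), this gives (6). ∎

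*Proof of Lemma 3.5.* Before the doubling, (5), (6) and convexity of $N_t$ give $J_t(x,b')\le J_t(m,b)-\frac\lambda{18}\chi$ on $\Delta_d\times\mathcal B$. The doubling shrinks $\mathcal B$ and increases $A_i$, and both changes can only lower the maximum. In terms of the old level, it also adds
$$
\frac{\lambda k_i^2}{72\sqrt d}\Big(1-\frac{2x_i}{c_i}\Big)
$$
to $B(x)$. This is nonpositive if $x_i\ge c_i/2$. Otherwise $x_i<m_i/2$, because $m_i>c_i$. Then $\chi\ge\frac14d^{1/6}m_i^{2/3}\ge k_i^2/(4\sqrt d)$, so the addition is at most $\frac\lambda{18}\chi$. ∎

*Proof of Lemma 3.6.* By Lemma 3.5, it suffices to bound $J_t(x,b')$ under the levels at the end of round $t-1$. Let $(m,b)$ be the maximizer of $J_{t-1}$ accepted by the algorithm, so that $m_i\le c_i$ for all $i$. For $t=1$ it is $(\mathbf 1/d,0)$. Take $\rho,\delta,p$ from Lemma A.2, and abbreviate
$$
y=y_{t-1},\quad y'=y_t,\quad w=w_{t-1},\quad H=H_{t-1},\quad N=N_{t-1}.
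$$
Put $\rho'=y'-b'$, $\bar\rho=\rho+\rho'$ and $\bar b=b+b'$. Then $z_t=\bar\rho+\bar b$.

*Step 1: negating the new split.* The function $F_{t-1}$ is even in its second argument, and $A_i(m_i)\ge\eta_im_i/2$. So (6), applied at $(x,-\rho')$, gives
$$
F_{t-1}(x,\rho')\le F_{t-1}(m,\rho)+\langle\delta,\bar\rho\rangle-\tfrac12\|h\|_H^2-\tfrac\lambda{18}\chi-\tfrac16\sum_i\eta_im_i\bar\rho_i^2 .
$$
The vector $p\perp\mathbf 1$ attains the maximum defining $N(b)$. Hence $p^\top Hh=\langle b,h\rangle$ and $\|p\|_H^2=\langle b,p\rangle=2N(b)$. Testing the maximum defining $N_t(b')$ at $h-p$ gives
$$
-N_t(b')\le-N(b)+\langle p,\bar b\rangle-\langle\bar b,h\rangle+\tfrac12\|h\|_H^2+\tfrac\gamma2\langle y',p-h\rangle^2 .
$$
Also $\langle p,\bar b\rangle\le\langle\delta,\bar b\rangle$, by (5) applied at $-b'$.

The definition of $F_t$ and the identity $\langle y',m\rangle=0$ give
$$
F_t(x,\rho')\le F_{t-1}(x,\rho')+\langle z_t,x\rangle+\phi_t(x)+16\langle y',h\rangle^2-16\langle y,x\rangle^2 .
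$$
With $a=\langle y,m\rangle$, we have $-16\langle y,x\rangle^2\le-8a^2+16\langle y,h\rangle^2$. Adding these bounds yields
$$
J_t(x,b')\le U_{t-1}+\langle z_t,m+\delta\rangle+\gamma\langle y',p\rangle^2-8a^2+R,\tag{7}
$$
where
$$
R=\Big(\langle\bar\rho,h\rangle-\tfrac16\sum_i\eta_im_i\bar\rho_i^2\Big)+\phi_t(x)+33L^2\|h\|_1^2-\tfrac\lambda{18}\chi .
$$

We check that $R\le0$. We have $|\bar\rho_i|\le1/(4\eta_i)$. Also $1/\eta_i\le\omega_i/\eta$, by (4) and $m_i\le c_i$. So Lemma A.1(ii), with $\Lambda=3/\eta_i$, bounds the first bracket by $3\chi/\eta$. In a spike, $\langle v_t,m\rangle=6/\sqrt{G_t}\le1$, so Lemma A.1(iii) gives $\phi_t(x)\le18\chi$. In a calm round this is trivial. Thus
$$
R\le(3/\eta+18+33L^2-\lambda/18)\chi\le0 .
$$

*Step 2: the size of the correction.* Consider the quadratic form $Q(\tilde\rho,\tilde b)=\sum_iA_i(m_i)\tilde\rho_i^2+N(\tilde b)$. Its gradient at $(\rho,b)$ is $(\delta,p)$. For $v\in\{y,y'\}$, let $b_v$ minimize $Q(v-\tilde b,\tilde b)$ over $\tilde b\in\frac12\mathcal B$, and call the minimum $Q_v$.

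The choice $\tilde b=0$ shows that $Q_v\le L$. Moreover $A_i(m_i)\le\eta_i^*c_i^*$, $\mathcal B\supseteq\mathcal B^*$, and $N_s$ decreases with $s$. Hence $Q_y\le\sigma_{t-1}$ and $Q_{y'}\le\sigma_t$. Optimality of $b$ gives $Q(\rho,b)\le Q_y$.

For $\tilde b\in\frac12\mathcal B$, apply (5) at $b_y\pm\tilde b$ and then use convexity of $Q$:
$$
|\langle\delta-p,\tilde b\rangle|\le\langle\delta-p,b-b_y\rangle\le Q_y-Q(\rho,b)\le Q_y .\tag{8}
$$
Cauchy–Schwarz for $Q$ gives $|\langle\delta,v-b_v\rangle+\langle p,b_v\rangle|\le Q_y+Q_v$. Using (8) with $\tilde b=b_v$, then $\tilde b=v$, then $\tilde b=\mathbf 1$, we obtain
$$
|\langle\delta,v\rangle|\le2Q_y+Q_v,\qquad |\langle p,v\rangle|\le3Q_y+Q_v,\qquad |\langle\delta,\mathbf 1\rangle|\le Q_y .
$$
Each of these is at most $3(\sigma_{t-1}+\sigma_t)$.

*Step 3: passing to the proposal.* Let $\tau=\langle\mathbf 1,\delta\rangle$, so that $|\tau|\le\frac14$. Then
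$$
\langle z_t,m+\delta\rangle=\langle z_t,w\rangle+a\tau,\qquad \langle y,w\rangle=(1-\tau)a+\langle y,\delta\rangle,\qquad \langle y',w\rangle=\langle y',\delta\rangle .
$$
Substitute into (7), using $a\tau\le a^2+\tau^2/4$ and $2\langle y,w\rangle^2\le\frac{25}4a^2+4\langle y,\delta\rangle^2$. The coefficient of $a^2$ is then negative, so
$$
J_t(x,b')-U_{t-1}-\Gamma_t\le4\langle y,\delta\rangle^2+2\langle y',\delta\rangle^2+\tfrac14\tau^2+\gamma\langle y',p\rangle^2\le63(\sigma_{t-1}+\sigma_t)^2 .
$$
∎

*Proof of Lemma 3.7.* Use the inner product $\langle v,v'\rangle_q=\sum_iq_iv_iv_i'$ with $q_i=(k_i^*)^2/(L^2Sd)$. Admissibility gives $\|y_t\|_q\le1$. Also, every $b$ with $\|b\|_q\le2$ lies in $\frac12\mathcal B^*$.

Let $\alpha_t=\gamma\sigma_t\in[0,1]$, and define linear maps
$$
P_tv=v-\alpha_t\langle y_t,v\rangle_q\,y_t,\qquad E_0=I,\qquad E_t=E_{t-1}P_t .
$$
All of them are contractions for $\|\cdot\|_q$. Consider the nonnegative quadratic forms
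$$
K_t(v)=\sum_i\eta_i^*c_i^*(E_tv)_i^2+N_t(v-E_tv).
$$
Since $\|y_t-E_{t-1}y_t\|_q\le2$, we have $K_{t-1}(y_t)\ge\sigma_t$.

The definition of $N_t$ gives $N_t(b+sy_t)\le N_{t-1}(b)+s^2/(2\gamma)$. Apply this to the decomposition
$$
v-E_tv=(I-E_{t-1})P_tv+\alpha_t\langle y_t,v\rangle_q\,y_t
$$
to get
$$
K_t(v)\le K_{t-1}(P_tv)+\frac{\alpha_t^2}{2\gamma}\langle y_t,v\rangle_q^2 .
$$
If $y_t\ne0$, sum this over a $q$-orthonormal basis whose first vector is parallel to $y_t$. The map $P_t$ scales that vector by $1-\alpha_t\|y_t\|_q^2\in[0,1]$ and fixes the others. Therefore
$$
\operatorname{tr}_qK_t\le\operatorname{tr}_qK_{t-1}-\alpha_tK_{t-1}(y_t)+\frac{\alpha_t^2}{2\gamma}\le\operatorname{tr}_qK_{t-1}-\frac\gamma2\sigma_t^2 .
$$
If $y_t=0$, then $\sigma_t=0$ and the same bound holds. Finally,
$$
\operatorname{tr}_qK_0=\sum_i\frac{\eta_i^*c_i^*}{q_i}=\frac{\eta L^2S}{\sqrt d}\sum_i(k_i^*)^2\le\eta L^2S^2\sqrt d .
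$$
The traces are nonnegative, so summing over $t$ proves the lemma. ∎

## Appendix B. Omitted Details in Section 4

*Proof of Theorem 4.1.* Let $n\in(d/2,d]$ be a power of two. We use $n$ assets and let any others copy the first. Let $\mathbf 1,a_1,\dots,a_{n-1}\in\{\pm1\}^n$ be the rows of a Hadamard matrix. For a small universal $\varepsilon\in(0,1)$, put $M=\lceil\sqrt n/\varepsilon^2\rceil$.

**The market.** There are $n-1$ independent blocks of $M^2+3$ rounds each, followed by returns equal to $\mathbf 1$. The blocks take $O(d^2)$ rounds in total.

Round $s$ of block $j$ has returns $\mathbf 1+\xi_sa_j$. Draw a uniform sign $\nu_j$ and set $\xi_1=\nu_j/4$. With probability $\frac12$ the block *stops*, and all its later $\xi_s$ are zero. Otherwise it *reverses*:
$$
\xi_{2+k}=-\frac{\nu_j}2(-1)^k\frac M{M+k}\quad(0\le k\le M^2),\qquad \xi_{M^2+3}=0 .
$$

**The learner.** Put $\xi_0=0$. The portfolio $x$ used in round $s$ of block $j$ earns
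$$
\log(1+\xi_{s-1}\pi)+\log(1+\xi_s\pi),\qquad \pi=\langle a_j,x\rangle\in[-1,1].
$$
For $s=1,2$, the sum $\xi_{s-1}+\xi_s$ has conditional mean zero, so the expected earning is nonpositive.

In a reversing block, take $s=3+k$ with $0\le k<M^2$. By (3), the earning is at most
$$
(\xi_{s-1}+\xi_s)\pi-\tfrac13\xi_{s-1}^2\pi^2\le\frac{3(\xi_{s-1}+\xi_s)^2}{4\xi_{s-1}^2}=\frac{3}{4(M+k+1)^2}.
$$
The last round of the block earns at most $1/(2M)$. So the learner's expected total is at most $2n/M$.

**The comparator.** Let $\beta_j=\nu_j$ if block $j$ stops, and $\beta_j=0$ otherwise. Define
$$
Z=\frac1{\sqrt n}\sum_j\beta_ja_j,\qquad u_i=\frac{(1+\varepsilon Z_i)^2}{nV},\qquad V=1+\frac{\varepsilon^2\|\beta\|_2^2}{n}\in[1,2].
$$
By orthogonality, $u\in\Delta_n$ and
$$
\pi_j:=\langle a_j,u\rangle=\frac1V\Big(\frac{2\varepsilon\beta_j}{\sqrt n}+\varepsilon^2\zeta_j\Big),\qquad\text{where } \zeta_j=\frac1n\sum_ia_{j,i}Z_i^2 .
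$$
The $\beta_j$ are independent, symmetric and bounded by $1$. So Bessel's inequality gives $\mathbb E\|\zeta\|_2^2\le\frac1n\sum_i\mathbb EZ_i^4\le3$. Also $\mathbb E\|\beta\|_2^2\ge n/4$. It follows that
$$
\mathbb E\sum_j\beta_j\pi_j\ge\Big(\frac\varepsilon4-2\varepsilon^2\Big)\sqrt n,\qquad \mathbb E\sum_j\pi_j^2\le14\varepsilon^2,\qquad \mathbb E\sum_{j:\beta_j=0}\pi_j^2\le3\varepsilon^4 .
$$

Now use $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$. In a stopping block, the comparator's doubled earning is at least $\beta_j\pi_j/2-\pi_j^2/8$.

In a reversing block, write $2\sum_s\xi_s=\sum_s(\xi_{s-1}+\xi_s)$. The first two terms cancel, and the last has size at most $1/(2M)$. The remaining terms alternate in sign and decrease in size from $1/(2(M+1))$. Thus $|2\sum_s\xi_s|\le1/M$. Since also $\sum_s\xi_s^2\le M$, the doubled earning is at least $-1/M-2M\pi_j^2$.

**Combining the bounds.** The expected regret is at least
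$$
\Big(\frac\varepsilon8-\varepsilon^2\Big)\sqrt n-2\varepsilon^2-6M\varepsilon^4-\frac{3n}M\ \ge\ \Big(\frac\varepsilon8-18\varepsilon^2\Big)\sqrt n .
$$
Take $\varepsilon=1/288$. Some sequence in the support attains at least this expectation. ∎
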